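\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem*{conditionG}{Condition G}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hw}{\widehat w}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of Asymptotic Normality for\\
Multi-Source Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

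\begin{document}
\maketitle

\begin{abstract}
Multi-source prediction-powered inference minimizes a weighted average of
bias-corrected risks, with weights chosen to make the confidence region small.
The main theorem of Li, Jiang and Zhang (2026) asserts that the resulting
estimator is asymptotically normal with the oracle covariance. We give a
self-contained proof of about one page, which passes to the limit in two
inequalities and one equation. It invokes no uniform law of large numbers,
argmin theorem or preliminary rate, and it removes the assumed eigenvalue bounds
on the covariance. We also show that the printed statement needs a global
condition: read literally, it fails for a smooth convex loss whose risks are all
finite on the parameter space. A one-sided bound on the rectifier suffices. It is
automatic for means and canonical generalized linear models, and whenever the
pseudo-label risks are finite on a neighborhood of the parameter space. Under the
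printed hypotheses alone, the same proof gives the conclusion whenever the
estimator and its oracle counterpart are consistent.
\end{abstract}

\section{Introduction}

Accurate labels are often scarce, while predictions of them are cheap.
Prediction-powered inference \citep[PPI,][]{ppi} takes advantage of this by
evaluating a loss on a large pseudo-labeled sample and removing the bias with a
small labeled one. With several pseudo-labeled sources, one must also decide how
much to rely on each. The multi-source method (MPPI) of \citet{li} averages the
corrected risks, using the weights that minimize the estimated volume of the
confidence region. Their main inferential result, Theorem~2 of that paper, says
that estimating the weights costs nothing to first order.

The result concerns two nested minimizations. The inner objective need not be
convex, since the bias correction subtracts a convex function. The outer
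objective depends on the weights partly through the inner minimizer. For one
source, \citet[Theorem~1]{ppipp} prove asymptotic normality with an estimated
tuning parameter, taking the convergence of that parameter and the consistency of
the estimator as hypotheses. \citet{sada} combine several predictors through
weights that have a closed form. Outside PPI, \citet{arcones} selects a scalar
M-estimator by its estimated variance, and works with weak convergence of a
process indexed by the tuning parameter. \citet{kato} treats such processes for
convex objectives. \citet{daehlen} join the estimator, the tuning parameter and
the derivative of the former with respect to the latter into one Z-estimator.
We ask whether MPPI needs any such apparatus.

\medskip
\noindent\textit{Can the limit law be read off directly from the relations that
define the estimator and its weights?}
\medskip

It can, by three observations. First, an average is at least its smallest term.
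Hence the estimator does at least as well as the true parameter for one of
finitely many unweighted risks, and the weights drop out of the consistency
proof. Second, the selected weight need only be compared with one competitor, the
oracle weight, and the comparison can use determinants instead of their
logarithms. Third, the estimating equation can be solved at the random weight
itself, because the vector to which the central limit theorem is applied does not
involve the weights.

Our main contribution is the resulting proof, which also yields the fixed-weight
theorem and the coverage and volume corollaries of \citet{li}. Its tools are
classical, chiefly the consistency argument of \citet{wald} and the linearization
of \citet{cramer}. Our second contribution is a correction. The moment assumptions
of \citet{li} concern only a neighborhood of the true parameter, but the estimator
is a global minimizer. Their text alludes to uniform law conditions that are not
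among the listed hypotheses, and Example~\ref{ex} shows that the theorem is false
if nothing of the kind is assumed. We therefore make a weak global condition
explicit. We also prove the theorem with a uniform law in its place, and in every
model where the conclusions of their Theorems~1 and~2 are true.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} recalls the method,
states the results and compares the proof with earlier arguments.
Section~\ref{sec:disc} discusses the global condition. All proofs are in the
appended supplementary material, where Sections~\ref{app:lemma}
and~\ref{app:main} contain the whole proof of the main theorem.

\section{Model Setup}\label{sec:setup}

Let $(X,Y)\sim\mathcal P$, let $\Theta\subset\R^p$ be convex, and let the loss
$\ell_\theta(x,y)$ be convex in $\theta$. The parameter of interest $\theta^*$
minimizes $\E\ell_\theta(X,Y)$ over $\Theta$. There are $S+1$ independent i.i.d.\
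samples from $\mathcal P$, of sizes $N_0,\ldots,N_S$. Sample $0$ is the labeled
target sample. For $s\ge1$, sample $s$ is unlabeled and comes with a fixed
predictor $f^{(s)}$. We write $n=N_0$, and $\Pm_s$ for the average over sample $s$.

Subtracting the value of a loss at $\theta^*$ changes neither minimizers nor
derivatives. We therefore work with
\[
\ell^{(0)}_\theta=\ell_\theta(X,Y)-\ell_{\theta^*}(X,Y),\qquad
\ell^{(s)}_\theta=\ell_\theta(X,f^{(s)}(X))-\ell_{\theta^*}(X,f^{(s)}(X))
\quad(s\ge1),
\]
the rectifiers $\Delta^{(s)}_\theta=\ell^{(0)}_\theta-\ell^{(s)}_\theta$, and the
excess risk $R(\theta)=\E\ell^{(0)}_\theta$. Unless stated otherwise, $s$ ranges
over $0,\ldots,S$. Note that $\Delta^{(0)}_\theta=0$.

\section{MPPI under Homogeneous Distributions}\label{sec:main}

\subsection{Methodology}

The definitions in this subsection are those of \citet{li}. Up to additive
constants, the target risk ($s=0$) and the modified risks ($s\ge1$) are
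\[
M_s(\theta)=\Pm_s\ell^{(s)}_\theta+\Pm_0\Delta^{(s)}_\theta ,
\qquad\text{so that } M_s(\theta^*)=0 .
\]
For $w=(w_0,\ldots,w_S)^\top$ in the probability simplex $\W$, the weighted
estimator is
\begin{equation}\label{eq:theta}
\hth(w)\in\argmin_{\theta\in\Theta}\sum_{s=0}^S w_sM_s(\theta).
\end{equation}
Let $g_\theta$ be the column vector that stacks
$\nabla\ell^{(0)}_\theta,\nabla\Delta^{(1)}_\theta,\ldots,\nabla\Delta^{(S)}_\theta$.
With $c_s=\lim n/N_s$ and $A_\theta=\E\nabla^2\ell^{(0)}_\theta$, put
\begin{align*}
Q_\theta&=\cov(g_\theta)+
\diag\bigl(0,\,c_1\cov(\nabla\ell^{(1)}_\theta),\ldots,
c_S\cov(\nabla\ell^{(S)}_\theta)\bigr),\\
\Sigma(\theta,w)&=A_\theta^{-1}(w\otimes I_p)^\top Q_\theta\,(w\otimes I_p)A_\theta^{-1}.
\end{align*}
The matrix $\hS(\theta,w)$ is given by the same formulas with sample moments and
with $n/N_s$ for $c_s$. When a moment can be estimated from several samples, the
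choice does not matter below. The selected and oracle weights are
\begin{equation}\label{eq:w}
\hw\in\argmin_{w\in\W}\det\hS(\hth(w),w),\qquad
w^*\in\argmin_{w\in\W}\det\Sigma(\theta^*,w).
\end{equation}
\citet{li} write $\log\det$, which has the same minimizers. As in their paper,
$\hth(w)$ and $\hw$ are understood to exist and to be chosen measurably. We set
the criterion to $+\infty$ where $\hS$ is undefined.

\subsection{Theoretical Properties}

The following five assumptions are those of \citet{li}, with their numbering.

\begin{assumption}\label{a1}
$\Theta$ is compact, $\theta^*$ lies in its interior, and $R(\theta)>0$ for
$\theta\ne\theta^*$.
\end{assumption}

\begin{assumption}\label{a2}
On a neighborhood $\Theta^*\subset\Theta$ of $\theta^*$, each $\ell^{(s)}_\theta$
is twice continuously differentiable in $\theta$, and
$\sup_{\Theta^*}\|\nabla\ell^{(s)}_\theta\|$ and
$\sup_{\Theta^*}\|\nabla^2\ell^{(s)}_\theta\|$ are square integrable.
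\end{assumption}

\begin{assumption}\label{a3}
The eigenvalues of $A_\theta$ are bounded away from $0$ and $\infty$ on $\Theta^*$.
\end{assumption}

\begin{assumption}\label{a4}
For $s\ge1$, $n/N_s\to c_s\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a5}
The eigenvalues of $\Sigma(\theta,w)$ are bounded away from $0$ and $\infty$ on
$\Theta^*\times\W$.
\end{assumption}

Our proof needs less. It does not use Assumption~\ref{a5}, it allows $c_s=0$, and
it uses only first moments of the Hessians. From Assumption~\ref{a3} it takes only
the invertibility of $A_{\theta^*}$. On the other hand, none of these assumptions
bounds the rectifiers outside $\Theta^*$, and some such control is indispensable.
We use the following.

\begin{conditionG}
Each $\ell^{(s)}_\theta$ is continuous on $\Theta$, and there is an integrable
$m=m(X,Y)$ such that $\Delta^{(s)}_\theta\ge-m$ for all $s$ and all
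$\theta\in\Theta$.
\end{conditionG}

The bound is one-sided, and it allows $R$ to be infinite on part of $\Theta$. In
the usual settings it is no restriction at all.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1} and~\ref{a2}, Condition~G holds in each of these cases.
\begin{enumerate}
\item[(a)] The loss is finite and convex on an open convex set $O\supset\Theta$,
and $\E|\ell^{(s)}_\theta|<\infty$ for $s\ge1$ and $\theta\in O$.
\item[(b)] $\ell_\theta(x,y)=\psi_\theta(x)-\theta^\top T(x,y)+b(x,y)$, with
$\psi_\theta$ continuous in $\theta$.
\item[(c)] Assumption~\ref{a2} holds with $\Theta^*=\Theta$.
\end{enumerate}
\end{proposition}

Case (a) asks only that the pseudo-label risks exist near $\Theta$. Case (b)
includes means, least squares, and logistic and Poisson regression. It covers all
the examples, simulations and data analyses in the main text of \citet{li}.

\begin{theorem}\label{t1}
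Under Assumptions~\ref{a1}--\ref{a4} and Condition~G, for each fixed $w\in\W$,
\[
\sqrt n\,\bigl(\hth(w)-\theta^*\bigr)\xrightarrow{d}
\Nor\bigl(0,\Sigma(\theta^*,w)\bigr).
\]
\end{theorem}

Theorem~\ref{t1} is not needed as a preliminary step. It comes from the same
computation as the main theorem, which we state next.

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a4} and Condition~G, if $w^*$ is unique, then
\begin{equation}\label{eq:main}
\sqrt n\,\bigl(\hth(\hw)-\theta^*\bigr)\xrightarrow{d}
\Nor\bigl(0,\Sigma(\theta^*,w^*)\bigr).
\end{equation}
\end{theorem}

In Theorem~\ref{t2} the objective in \eqref{eq:theta} may be nonconvex, the oracle
weight may lie on the boundary of $\W$, and the limit may be singular. When the
limit is nonsingular we recover Corollaries~1 and~2 of \citet{li}.

\begin{corollary}\label{c1}
In the setting of Theorem~\ref{t2}, let $\Sigma^*=\Sigma(\theta^*,w^*)$ be
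nonsingular, and write $\hth=\hth(\hw)$ and $\hS=\hS(\hth,\hw)$. Then
$\det\hS/\det\Sigma^*\xrightarrow{p}1$ and, for $0<\alpha<1$,
\[
\Pr\bigl\{n(\hth-\theta^*)^\top\hS^{-1}(\hth-\theta^*)\le\chi^2_{p,1-\alpha}\bigr\}
\to1-\alpha .
\]
\end{corollary}

Condition~G serves only to prove consistency. This gives a version of the main
theorem under the original hypotheses.

\begin{corollary}\label{c2}
Suppose only that Assumptions~\ref{a1}--\ref{a4} hold and that $w^*$ is unique. If
$\hth(\hw)$ and $\hth(w^*)$ converge to $\theta^*$ in probability, then
\eqref{eq:main} holds. In particular, \eqref{eq:main} holds under the uniform law
$\max_s\sup_\Theta|M_s-R|\xrightarrow{p}0$.
\end{corollary}

The conclusions of Theorems~\ref{t1} and~\ref{t2} themselves imply that these two
estimators are consistent. Thus Corollary~\ref{c2} applies to every model in which
the two theorems of \citet{li} are true.

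\subsection{Theoretical Comparisons with Existing Proofs}

The standard route to Theorem~\ref{t2} applies extremum-estimator theory
\citep[Sections~2 and~3]{nm} to the parameter and then to the weights. The proofs
of \citet{li} are in a separate supplement, which we have not seen. Their main
text points to this route: it treats fixed weights first, imposes uniform
eigenvalue bounds, and reports that the covariance estimator is shown to be
uniformly consistent. Table~\ref{tab} lists what replaces each stage. Extending
Theorem~1 of \citet{ppipp} to several sources would supply only the last stage,
since its hypotheses are the outcomes of the first two. That theorem does allow
nonsmooth losses, which Assumption~\ref{a2} excludes.

\begin{table}[ht]
\centering\small
\caption{The stages of the proof}\label{tab}
\begin{tabular}{p{0.14\textwidth}p{0.41\textwidth}p{0.35\textwidth}}
\toprule
Stage & Standard route & This proof\\
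\midrule
Consistency & Uniform law on $\Theta$, separation of the minimum, and an argmin
theorem uniform in $w$ & A limit in inequality \eqref{eq:i1}, whose outer terms
contain no weights\\[3pt]
Weights & Uniform laws for Hessians and covariances, eigenvalue bounds, uniform
convergence of $\log\det$, and a second argmin theorem & A limit in inequality
\eqref{eq:i2}, which compares two determinants\\[3pt]
Limit law & A fixed-weight theorem, then an extension to estimated weights &
The exact equation \eqref{eq:lin}, for both kinds of weights\\
\bottomrule
\end{tabular}
\end{table}

We claim no novelty for the tools. Lemma~\ref{lem}, which we prove in full, is the
argument of \citet{wald}. It is the lower half of the epigraphical strong law
\citep{aw,hess}, and its second part is an almost sure form of Lemma~4.3 of
\citet{nm}. The last step is the linearization of \citet{cramer}, with estimated
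weights handled by Slutsky's lemma as in \citet{hansen}. What we add is the
arrangement in Table~\ref{tab}, the one-sided condition on the rectifier, and the
example below.

\section{Discussion}\label{sec:disc}

\subsection{Scope of the Main Theorem}

Condition~G cannot simply be deleted. Nor can the open set $O$ in
Proposition~\ref{prop}(a) be replaced by $\Theta$ itself.

\begin{example}\label{ex}
Let $\Theta$ be the closed unit ball of $\R^7$, $S=1$ and $N_1=N_0$. Let
$X=(U,\rho)$, where $U$ is uniform on the unit sphere and $\rho$ is independent of
$U$ with density $re^{-r}$ on $(0,\infty)$. Take
\[
Y=1,\qquad f^{(1)}(X)=\rho,\qquad \ell_\theta(X,y)=\exp(y\,\theta^\top U).
\]
Then Assumptions~\ref{a1}--\ref{a5} hold, $w^*=(5/6,1/6)^\top$ is unique, and the
true-label and pseudo-label risks are bounded on $\Theta$. Nevertheless
\eqref{eq:main} fails, and $\hth(w)$ is inconsistent for every fixed $w$ with
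$w_1>0$.
\end{example}

The pseudo-label loss of a target observation enters the objective with a minus
sign. In Example~\ref{ex}, the observation with the largest pseudo-label pulls the
objective far down at a random boundary point. Assumptions near $\theta^*$ cannot
prevent this. The example is verified in Section~\ref{app:ex}.

\subsection{Future Work}

\citet{li} also state analogues of Theorem~\ref{t2} under covariate shift and
domain shift, with cross-fitted density ratios or transport maps. We have not
reproved those extensions. Their summands change with $n$, so an argument along
the present lines would need a version of Lemma~\ref{lem} for triangular arrays.

\appendix
\section*{Supplementary Material}

The claims concern only distributions, so we may take the samples to be initial
segments of independent infinite i.i.d.\ sequences. By Assumption~\ref{a4}, every
$N_s\to\infty$ as $n\to\infty$. A limit as $n\to\infty$, $t\to\theta$ is a joint
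limit, with $t=\theta$ allowed.

\section{Technical Lemma}\label{app:lemma}

\begin{lemma}\label{lem}
Let $h_\theta(x,y)$ be real-valued, measurable in $(x,y)$ and continuous in
$\theta\in K\subset\R^p$. Let $m(X,Y)$ be integrable. If $h_\theta\ge-m$ on $K$,
then almost surely
\[
\liminf_{n\to\infty,\ t\to\theta}\Pm_sh_t\ \ge\ \E h_\theta
\qquad\text{for every }\theta\in K .
\]
If $|h_\theta|\le m$ on $K$, then almost surely the limit exists and equals
$\E h_\theta$ for every $\theta\in K$.
\end{lemma}

\begin{proof}
For each open ball $V$ with rational center and radius that meets $K$, let
$h_V=\inf_{t\in V\cap K}h_t\ge-m$. By continuity this is a countable infimum, so
it is measurable. The strong law, which allows the mean $+\infty$, gives
$\Pm_sh_V\to\E h_V$ for all these balls almost surely. The lower limit is then at
least $\E h_V$ whenever $\theta\in V$. Let $V$ decrease to $\{\theta\}$ and use
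monotone convergence. For the second claim, apply the first to $h$ and $-h$.
\end{proof}

\section{Proof of Theorems~\ref{t1} and~\ref{t2}}\label{app:main}

A convex function lies above its tangent plane, so
\begin{equation}\label{eq:tan}
\ell^{(s)}_\theta\ge-\diam(\Theta)\,\|\nabla\ell^{(s)}_{\theta^*}\|
\qquad(\theta\in\Theta).
\end{equation}
By \eqref{eq:tan} and Condition~G, Lemma~\ref{lem} applies on $\Theta$ to both
terms of $M_s$. Hence almost surely, for all $s$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:glob}
\liminf_{n\to\infty,\ t\to\theta}M_s(t)\ge
\E\ell^{(s)}_\theta+\E\Delta^{(s)}_\theta=R(\theta).
\end{equation}
By Assumption~\ref{a2}, the second part of the lemma applies on $\Theta^*$ to the
entries of the Hessians and gradients, and to products of two gradient entries.
The matrix $A=A_{\theta^*}$ is invertible. Hence almost surely, for all $s$ and
all $v\in\W$,
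\begin{equation}\label{eq:loc}
\nabla^2M_s(t)\to A,\qquad \hS(t,w)\to\Sigma(\theta^*,v)
\qquad\text{as }n\to\infty,\ t\to\theta^*,\ w\to v .
\end{equation}
In Steps 1 and 2 we fix an outcome for which \eqref{eq:glob} and \eqref{eq:loc}
hold.

\medskip\noindent\emph{Step 1: consistency.}
Let $w^n\in\W$ be any sequence and put $\theta_n=\hth(w^n)$. By \eqref{eq:theta},
\begin{equation}\label{eq:i1}
\min_sM_s(\theta_n)\le\sum_sw^n_sM_s(\theta_n)\le\sum_sw^n_sM_s(\theta^*)=0 .
\end{equation}
By \eqref{eq:glob}, every limit point $\theta$ of $(\theta_n)$ has $R(\theta)\le0$,
and so equals $\theta^*$. Since $\Theta$ is compact, $\theta_n\to\theta^*$.

\medskip\noindent\emph{Step 2: the weights.}
Suppose that $w^*$ is unique. By \eqref{eq:w},
\begin{equation}\label{eq:i2}
\det\hS\bigl(\hth(\hw),\hw\bigr)\le\det\hS\bigl(\hth(w^*),w^*\bigr).
\end{equation}
Both estimators tend to $\theta^*$ by Step~1. By \eqref{eq:loc}, every limit point
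$v$ of $\hw$ has $\det\Sigma(\theta^*,v)\le\det\Sigma(\theta^*,w^*)$, and so equals
$w^*$. Since $\W$ is compact, $\hw\to w^*$.

\medskip\noindent\emph{Step 3: the limit law.}
Let $Z_n$ stack the vectors $\sqrt n\,\nabla M_s(\theta^*)$. Each has mean zero,
because $\E\nabla\ell^{(0)}_{\theta^*}=\nabla R(\theta^*)=0$ by dominated
convergence and Assumption~\ref{a1}. The target sample contributes
$\sqrt n\,\Pm_0g_{\theta^*}$ to $Z_n$, and source $s\ge1$ contributes
$\sqrt n\,\Pm_s\nabla\ell^{(s)}_{\theta^*}$ to block $s$. These contributions are
independent. Centering each and applying the central limit theorem gives
$Z_n\xrightarrow{d}\Nor(0,Q_{\theta^*})$.

Now let $w^n$ be random weights such that, almost surely, $w^n$ tends to a
constant $v$ and $\theta_n=\hth(w^n)\to\theta^*$. For large $n$, the minimizer
$\theta_n$ lies in an open ball about $\theta^*$ inside $\Theta^*$, so
$\sum_sw^n_s\nabla M_s(\theta_n)=0$. By the fundamental theorem of calculus, this
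equation reads
\begin{equation}\label{eq:lin}
H_n\sqrt n\,(\theta_n-\theta^*)=-(w^n\otimes I_p)^\top Z_n,\qquad
H_n=\sum_sw^n_s\int_0^1\nabla^2M_s\bigl(\theta^*+u(\theta_n-\theta^*)\bigr)\,du .
\end{equation}
By \eqref{eq:loc}, $H_n\to A$ almost surely. So, with probability tending to one,
\eqref{eq:lin} holds and $H_n$ is invertible. Slutsky's lemma gives
\[
\sqrt n\,(\theta_n-\theta^*)\xrightarrow{d}\Nor\bigl(0,\Sigma(\theta^*,v)\bigr).
\]
By Step~1 we may take $w^n=v=w$, which proves Theorem~\ref{t1}. By Steps~1 and~2
we may take $w^n=\hw$ and $v=w^*$, which proves Theorem~\ref{t2}.\qed

\section{Proofs of the Corollaries and Proposition~\ref{prop}}

\begin{proof}[Proof of Corollary~\ref{c1}]
Steps~1 and~2 and \eqref{eq:loc} give $\hS\to\Sigma^*$ almost surely. This proves
the first claim. With \eqref{eq:main}, it also shows that the quadratic form
converges in distribution to $\chi^2_p$.
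\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Statement \eqref{eq:loc} does not use Condition~G, and Steps~2 and~3 use it only
through the convergence of $\hth(\hw)$ and $\hth(w^*)$. Every subsequence has a
further subsequence along which both converge almost surely. Steps~2 and~3 give
\eqref{eq:main} along it, and hence along the full sequence.

Under the uniform law, \eqref{eq:i1} gives $R(\theta_n)\le o_p(1)$ for both
estimators. The function $R$ is convex, vanishes at $\theta^*$ and is continuous
near $\theta^*$. For small $\varepsilon>0$, its infimum over
$\|\theta-\theta^*\|\ge\varepsilon$ is therefore its minimum over
$\|\theta-\theta^*\|=\varepsilon$, which is positive. So both estimators are
consistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) A finite convex function on an open set is continuous. Cover $\Theta$ by
finitely many closed cubes inside $O$, with vertices $t_1,\ldots,t_k$ in all. By
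convexity, $\ell^{(s)}_\theta\le\max_j|\ell^{(s)}_{t_j}|$ on $\Theta$, and this
bound is integrable for $s\ge1$. Combine it with \eqref{eq:tan} for
$\ell^{(0)}_\theta$.

(b) The rectifier is affine, so
$\Delta^{(s)}_\theta\ge-\diam(\Theta)\|\nabla\Delta^{(s)}_{\theta^*}\|$.

(c) The mean value theorem gives
$|\Delta^{(s)}_\theta|\le\diam(\Theta)\sup_{t\in\Theta}\|\nabla\Delta^{(s)}_t\|$.
\end{proof}

\section{Verification of Example~\ref{ex}}\label{app:ex}

\emph{The hypotheses hold.}
The risk $\E e^{\theta^\top U}$ is strictly convex with gradient $\E U=0$ at the
origin, so $\theta^*=0$. Assumption~\ref{a2} holds on $\|\theta\|\le1/4$, because
$\E(\rho^2+\rho^4)e^{\rho/2}<\infty$. At the origin the two gradients are $U$ and
$\rho U$, and $A=\E UU^\top=I_7/7$. Since $c_1=1$, $\E\rho=2$ and $\E\rho^2=6$,
\[
\Sigma(0,w)=7\bigl\{\E(1-w_1\rho)^2+w_1^2\,\E\rho^2\bigr\}I_7
=7(1-4w_1+12w_1^2)\,I_7 .
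\]
The determinant is minimized only at $w_1=1/6$, where the matrix is $(14/3)I_7$.
By continuity and the compactness of $\W$, Assumptions~\ref{a3} and~\ref{a5} hold
on a small enough ball $\Theta^*$.

The true-label risk is at most $e$ on $\Theta$. For $\|\theta\|=1$, the variable
$\theta^\top U$ has density $\frac{15}{16}(1-t^2)^2\le4(1-t)^2$ on $[-1,1]$. Hence
$\E e^{r\theta^\top U}\le e^r\min(1,8r^{-3})$ for $r>0$, and
\begin{equation}\label{eq:nine}
\E e^{\rho\,\theta^\top U}\le\int_0^1r\,dr+\int_1^\infty8r^{-2}\,dr<9 .
\end{equation}
Convexity extends this bound to all of $\Theta$.

\medskip\noindent\emph{The conclusion fails.}
Up to an additive constant, the objective in \eqref{eq:theta} is
\[
\Pm_0e^{\theta^\top U}+w_1D(\theta),\qquad
D(\theta)=(\Pm_1-\Pm_0)e^{\rho\,\theta^\top U},
\]
and its first term lies in $(0,e]$. Let $(\tilde u,\tilde\rho)$ be the target
observation with the largest $\rho$. For each $C\ge1$,
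\[
n\Pr(e^\rho>Cn)=\{1+\log(Cn)\}/C\to\infty ,
\]
so $e^{\tilde\rho}/n\xrightarrow{p}\infty$. Given the target sample,
$\Pm_1e^{\rho\,\tilde u^\top U}$ is positive with mean below $9$ by
\eqref{eq:nine}, so it is $O_p(1)$. Therefore
$D(\tilde u)\le O_p(1)-e^{\tilde\rho}/n\xrightarrow{p}-\infty$.

Let $w^n$ be any random weights for which $\theta_n=\hth(w^n)\xrightarrow{p}0$.
With probability tending to one, $D(\theta_n)\ge-\Pm_0e^{\rho/4}$, and
$\Pm_0e^{\rho/4}=O_p(1)$. Comparing the objective at its minimizer $\theta_n$ with
its value at $\tilde u\in\Theta$ gives
\[
w^n_1\{D(\theta_n)-D(\tilde u)\}\le e ,
\qquad\text{and hence}\qquad w^n_1\xrightarrow{p}0 .
\]
In particular, no fixed weight with $w_1>0$ gives a consistent estimator.

If \eqref{eq:main} held, then $\hth(\hw)$ would be consistent, and so
$\hw\xrightarrow{p}(1,0)^\top$. Step~3, applied along almost surely convergent
subsequences as in the proof of Corollary~\ref{c2}, would then give
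$\sqrt n\,\hth(\hw)\xrightarrow{d}\Nor(0,7I_7)$. This contradicts the limit
$\Nor(0,(14/3)I_7)$ in \eqref{eq:main}.\qed

\end{document}
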